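# RIPPLE: Optimal Linear Speedup for Decentralized Federated Learning, Where Topology Matters Only Through Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for non-convex decentralized federated learning (FL) deteriorate with the spectral gap or the diameter of the network. We show that, when the sample losses are smooth, a sparse network is costly only in combination with differences in curvature between the workers' losses. We propose an algorithm, RIPPLE, for $m$ workers that each draw $K$ samples per round on a connected graph of diameter $D$. After $S\ge 8D$ rounds, its expected squared gradient norm is

$$O\Big(\frac{\delta D\Delta}{S}+\frac{L\Delta}{S\sqrt K}+\Big(\frac{\sigma L\Delta}{mKS}\Big)^{2/3}+\frac{\sigma^2}{mKS}\Big).$$

Here $L$ is the smoothness, $\Delta$ the initial gap, $\sigma^2$ the variance, and $\delta\le 2L$ the curvature difference. The local gradients may differ arbitrarily. If the workers' noise laws differ, the second term grows by at most a factor $\sqrt{\log_2(D+1)}$.

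We also prove a lower bound for all randomized algorithms. It matches the last three terms on every graph, except when the noise is so small that one worker with the same data is already optimal. It matches the first term on rings, grids and similar networks. In particular, with identically distributed data, all connected graphs have the same minimax rate up to a universal constant. The lower bound also closes a $\sqrt K$ gap in the theory of server-based FL.

## 1 Introduction

In federated learning, $m$ workers train one model without pooling their data. They solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}F_i(x;\zeta),\tag{1}$$

where only worker $i$ can sample from $\mathcal D_i$. In decentralized FL there is no server, and messages travel along the edges of a graph.

Zhang et al. [1] proposed NET-FLEET for this setting. With $S$ communication rounds and $K$ local updates per round, it attains the rate $O(1/\sqrt{mKS})$ without a bound on gradient dissimilarity. Since $mKS$ is the total number of samples, this is a linear speedup. Two challenges remain.

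**(C1) The Price of the Network.** The bound in [1] contains a factor $(1-\lambda)^{-3}$, where $1-\lambda$ is the spectral gap. Yet the experiments in [1] barely respond to changes in connectivity. Later bounds have better exponents, but the number of rounds they need for linear speedup still grows polynomially as the network becomes sparser.

**(C2) The Limit of Local Updates.** The speedup in [1] is proved for $K=S^{1/3}/m$. How far local computation can replace communication has been unclear even with a server. For smooth sample losses, the relevant terms of the upper and lower bounds in [18] differ by a factor $\sqrt K$.

Our starting point is Remark 1 of [1]. It contrasts variance reduction, which needs an accurate global gradient, with a recursive correction built from an inexact neighborhood average. Between these two choices lie neighborhoods of every radius. A larger neighborhood answers later, but it supplies more samples. This suggests using all radii at once, and it leads to our question: *What is the best possible rate of decentralized FL with local updates, and how much of it is due to the network?*

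We answer this question for sample losses that are smooth in mean square. Our contributions are as follows.

- We propose RIPPLE (**R**ecurs**i**ve **P**rediction over **P**eer **L**ay**e**rs), in which concentric layers of workers correct one another's delayed predictions of the gradient. It sends at most one vector in each direction per link and round. With identically distributed data, its error bound contains no network parameter, not even in a logarithm.

- We prove a lower bound for all randomized algorithms with unlimited messages. It shows that the term $L\Delta/(S\sqrt K)$ is necessary even with a server. Together, the two bounds give the minimax rate on every graph for identically distributed data. Under common noise, they also give it for every $\delta$ on rings, grids and other graphs with two large, distant groups of workers, provided the noise is not negligible.

- We determine when linear speedup is possible. With identically distributed data, the rate $O(1/\sqrt{mKS})$ holds on every connected graph for *every* $K$ once $S\ge 8m$. The optimal rate $O((mKS)^{-2/3})$ takes $S=\Theta(m^2\sqrt K)$ rounds, on a ring as well as with a server. We also show that NET-FLEET itself cannot go beyond $K=O(S^{1/3}/m)$.

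Section 2 reviews earlier work. Section 3 gives the model and the algorithm, and Section 4 the main results. Section 5 evaluates the bounds on standard topologies, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

**1) Local Updates with Gradient Correction:** FedAvg [2] popularized local updates, and SCAFFOLD [3] corrects their drift using a server. NET-FLEET [1] and $K$-GT [4] make such corrections over a network. To reach squared gradient norm $\epsilon^2$, $K$-GT needs $O(\frac{\sigma^2}{mK\epsilon^4}+\frac{\sigma}{(1-\lambda)^2\sqrt K\epsilon^3}+\frac1{(1-\lambda)^2\epsilon^2})$ rounds.

**2) The Role of the Topology:** Lu and De Sa [5] and Yuan et al. [6] prove lower bounds of order $DL\Delta/S$ on suitable graphs, using strongly heterogeneous losses. Tyurin and Richtárik [7] show, for zero-respecting methods, that the graph matters even with identical data when the noise is only assumed to have bounded variance. Some further regularity of the noise is therefore needed for a result like ours. Refined analyses of gossip methods [8–10] replace the spectral gap by finer spectral quantities.

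**3) Variance Reduction:** The recursive estimator of SARAH [11] underlies SPIDER [12] and STORM [13], which attain the rate $N^{-2/3}$ with $N$ samples under mean-square smoothness. This rate is optimal [15]. Decentralized variants such as [16] reach it after a transient that depends on the network.

The closest works are those of Murata and Suzuki [17] and Patel et al. [18]. With a server, they obtain the bound in our abstract with $D=1$. As in their methods, one worker at a time carries the model in ours. The lower bound of [18] has $L\Delta/(SK)$ in place of $L\Delta/(S\sqrt K)$. Running these methods over a spanning tree turns this term into $\sqrt D\,L\Delta/(S\sqrt K)$. We remove the factor $\sqrt D$ and prove that what remains is optimal.

Several of our tools are borrowed. Nested reference points appear in [14], and relaying sums along a tree appears in [19]. Lemma 2 is an elementary dyadic form of a classical square-function estimate (cf. [23]). Our hard instance adapts the chain of [20], the smooth progress indicator of [15], and the alternating assignment of links in [21]. The alternative between one worker and all workers in Theorem 2 has a convex precedent in [22].

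## 3 Problem Statement and Algorithm Design

### 3.1 Decentralized Federated Learning

The $m\ge2$ workers form a connected undirected graph of diameter $D$, which they know. In each round, every worker makes up to $K$ successive oracle calls and then exchanges messages with its neighbors. The complete graph models a system with a server.

In one call, worker $i$ names at most three points. A fresh sample $\zeta\sim\mathcal D_i$ is drawn, and the worker receives $\nabla F_i(\cdot\,;\zeta)$ at those points. A call thus costs at most three gradient evaluations.

All workers start from $x^0$. After $S$ rounds they output a common point $\hat x$, so the consensus term in the stationarity criterion of [1] vanishes. The error is $\mathbb E\|\nabla f(\hat x)\|^2$.

### 3.2 The RIPPLE Algorithm

Suppose the model moves a distance $r$ per unit of time. Information that is $h$ time units old then needs a correction of size at most $Lrh$. In any connected graph of radius at least $h$, there are at least $h$ workers within distance $h$ of a given worker. In time $O(h)$ they can supply $Kh^2$ samples, which estimate the correction with error

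$$\frac{Lrh}{\sqrt{Kh^2}}=\frac{Lr}{\sqrt K}.$$

This error does not depend on $h$. Adding the variances over all dyadic scales would still lose a logarithm. We avoid the loss by extrapolating linearly in time, so that each scale estimates only second differences.

**Layers.** Choose any worker as the root, call it worker 1, and fix a shortest-path tree. Let $d_i$ be the depth of worker $i$, and let $\Lambda=\lfloor\log_2(1+\max_i d_i)\rfloor$. Define

$$V_\ell=\{i:2^\ell\le d_i<2^{\ell+1}\}\quad(0\le\ell<\Lambda),\qquad V_\Lambda=\{1,\dots,m\}.$$

The layers $V_0,\dots,V_{\Lambda-1}$ are disjoint, exclude the root, and satisfy $|V_\ell|\ge2^\ell$. For every $\ell\le\Lambda$, all workers of $V_\ell$ have depth below $2^{\ell+1}$.

**Jobs.** A *slot* consists of two rounds. Let $x_t$ be the root's model at the start of slot $t$, with $x_t=x^0$ for $t\le0$. Write $h=2^\ell$. For $k\ge1$, job $(\ell,k)$ occupies slots $(k+2)h,\dots,(k+3)h-1$, and each worker of $V_\ell$ devotes $Kh$ calls to it. Below, "avg" is the average over all calls of the job.

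A *layer job*, with $\ell<\Lambda$, computes

$$u_{\ell,k}=\operatorname{avg}\big[\nabla F_i(x_{kh};\zeta)-2\nabla F_i(x_{(k-1)h};\zeta)+\nabla F_i(x_{(k-2)h};\zeta)\big].\tag{2}$$

An *anchor job*, with $\ell=\Lambda$, performs the STORM update

$$v_k=(1-\beta)v_{k-1}+\operatorname{avg}\big[\nabla F_i(x_{kh};\zeta)-(1-\beta)\nabla F_i(x_{(k-1)h};\zeta)\big].\tag{3}$$

For $k\le0$ we set $u_{\ell,k}=0$ and $v_k=v_0$, where $v_0$ comes from a warm-up phase.

**Correction.** For slot $t$, put $k_\ell=\lfloor t/2^\ell\rfloor-5$ and $z_\ell=(t-5)/2^\ell$. The network estimates $\nabla f(x_{t-5})$ by

$$c_t=v_{k_\Lambda}+(z_\Lambda-k_\Lambda)(v_{k_\Lambda}-v_{k_\Lambda-1})+\sum_{\ell<\Lambda}\ \sum_{k=2k_{\ell+1}}^{k_\ell}a_{\ell,k}\,u_{\ell,k}.\tag{4}$$

Here $a_{\ell,k}=(z_\ell-k)/2$ if $k=2k_{\ell+1}$, and $a_{\ell,k}=z_\ell-k+1$ otherwise.

> **Algorithm 1: The RIPPLE Algorithm.**
>
> **Input:** $x^0$, the distance per slot $r$, the weight $\beta$, and $T=\lfloor S/4\rfloor$.
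>
> 1. Every worker makes $KT$ calls at $x^0$. The average of all these gradients is $v_0$.
> 2. In each slot $t=0,\dots,T-1$:
>    - Every worker spends $K$ calls on its current anchor job and $K$ calls on its current layer job, if it has them.
>    - The root sets $x_{t,0}=x_t$ and $y_{t,0}=c_t+\sum_{s=t-5}^{t-1}\sum_{j=0}^{K-1}q_{s,j}$, where $q_{s,j}=0$ for $s<0$.
>    - For $j=0,\dots,K-1$, with one fresh sample each and the convention $0/0=0$, the root computes
> $$x_{t,j+1}=x_{t,j}-\frac rK\frac{y_{t,j}}{\|y_{t,j}\|},\qquad q_{t,j}=\nabla F_1(x_{t,j+1};\zeta)-\nabla F_1(x_{t,j};\zeta),\qquad y_{t,j+1}=y_{t,j}+q_{t,j}.$$
>    - The root sets $x_{t+1}=x_{t,K}$. Models move one edge down the tree, and partial sums of (4) move one edge up.
> 3. The root draws two pairs $(t,j)\in\{0,\dots,T-1\}\times\{0,\dots,K-1\}$ uniformly and independently. It broadcasts the point $\hat x=x_{t,j}$ of the pair with the smaller $\|y_{t,j}\|$.

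The schedule is feasible. A worker of $V_\ell$ has depth below $2h$, so it receives $x_{kh}$ before job $(\ell,k)$ starts.

By linearity, $c_t$ is a sum of shares, each computed by one worker from its own calls. The level-$\ell$ jobs used in $c_t$ end before slot $t-2h$. At the end of slot $t-d_i$, worker $i$ can therefore add its share to those received from its children and send the sum to its parent. The root then has $c_t$ at the start of slot $t$.

Messages scheduled before slot 0 involve only $v_0$ and take at most $D$ rounds. Including the final broadcast, the algorithm uses at most $3T+2D$ rounds. This is at most $S$ when $S\ge8D$.

**Remark 1.** NET-FLEET also adds gradient differences recursively, but its two gradients use different samples. The noise of one sample then stays in the correction for a whole round (see Proposition 4). In RIPPLE, the gradients in each difference share a sample. The root is an ordinary peer: it receives only sums from its neighbors and has the same sampling budget as every other worker.

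## 4 Theoretical Performance Analysis

Throughout, $c$ and $C$ denote positive universal constants.

**Assumption 1.** For every worker $i$ and all $x,x'$:

1. $f(x^0)-\inf f\le\Delta$.
2. $\mathbb E\|\nabla F_i(x;\zeta)-\nabla F_i(x';\zeta)\|^2\le L^2\|x-x'\|^2$.
3. The noise $n_i(x;\zeta)=\nabla F_i(x;\zeta)-\nabla f_i(x)$ has mean zero, and $\mathbb E\|n_i(x;\zeta)\|^2\le\sigma^2$.

Item 2 holds whenever the sample losses are $L$-smooth. It is stronger than the smoothness of $f_i$ assumed in [1].

We place no restriction on heterogeneity and only measure it. For a set $V$ of workers, let $\delta(V)$ be the Lipschitz constant of $\frac1{|V|}\sum_{i\in V}\nabla f_i-\nabla f$. Let $\delta=\max_i\delta(\{i\})$, which is always at most $2L$. Define

$$\Gamma=\delta(\{1\})+\sum_{\ell<\Lambda}2^\ell\,\delta(V_\ell)\ \le\ 2^\Lambda\delta\ \le\ 2\delta D.$$

These quantities do not change when arbitrary linear terms are added to the $f_i$.

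The workers have *common noise* if the random function $n_i(\cdot\,;\zeta)$ has the same law for all $i$. This covers identically distributed data, also after adding a different deterministic function at each worker. Set $\omega=1$ under common noise. Otherwise set

$$\omega=\max\Big\{1,\sum_{\ell<\Lambda}\frac{2^\ell}{|V_\ell|}\Big\}\le\log_2(D+1).$$

**Theorem 1 (Convergence of RIPPLE).** *Let Assumption 1 hold and let $S\ge8D$. Choose*

$$r=\min\Big\{\Big(\frac{\Delta}{T(\Gamma+L\sqrt{\omega/K})}\Big)^{1/2},\ \Big(\frac{mK\Delta^2}{\sigma LT^2}\Big)^{1/3}\Big\},\qquad\beta=\frac{2^\Lambda Lr}{\sigma+2^\Lambda Lr}.$$

*Then, on every connected graph,*

$$\mathbb E\|\nabla f(\hat x)\|^2\le C\Big[\frac{\Gamma\Delta}{S}+\frac{\sqrt\omega\,L\Delta}{S\sqrt K}+\Big(\frac{\sigma L\Delta}{mKS}\Big)^{2/3}+\frac{\sigma^2}{mKS}\Big].\tag{5}$$

*The same holds if $\Gamma$ is replaced throughout by any upper bound on it.*

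For the lower bound, let $D_*\ge1$ be the largest distance between two sets that each contain at least $m/4$ workers.

**Theorem 2 (Lower Bound).** *Fix a connected graph, integers $K\ge1$ and $S\ge D$, and numbers $L,\Delta>0$, $\sigma\ge0$ and $\delta\in[0,2L]$. For every randomized algorithm, with messages of any size, there is an instance with the following properties. It satisfies Assumption 1, has common noise and $L$-smooth sample losses, and has $\delta(\{i\})\le\delta$ for all $i$. Moreover:*

*(i) If $\sigma^2\ge\sqrt K L\Delta/S$, then*

$$\mathbb E\|\nabla f(\hat x)\|^2\ge c\min\Big\{L\Delta,\ \frac{\delta D_*\Delta}{S}+\frac{L\Delta}{S\sqrt K}+\Big(\frac{\sigma L\Delta}{mKS}\Big)^{2/3}+\frac{\sigma^2}{mKS}\Big\}.\tag{6}$$

*(ii) Otherwise,* $\ \mathbb E\|\nabla f(\hat x)\|^2\ge c\big[\frac{L\Delta}{KS}+(\frac{\sigma L\Delta}{KS})^{2/3}\big]$.

*In case (ii), and whenever $\delta=0$, all workers have the same loss and distribution.*

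We make three remarks on these theorems.

First, they settle the case of identically distributed data for all $S\ge8D$. In case (i), the bound is attained by RIPPLE or by returning $x^0$, for which $\|\nabla f(x^0)\|^2\le2L\Delta$. In case (ii), it is attained by one worker running STORM alone (Appendix A.4). Hence *the minimax error on any connected graph is within a universal constant of the minimax error with a server.*

Second, under common noise and in case (i), the bounds match for every $\delta$ whenever $D_*=\Omega(D)$. This includes paths, rings, grids and tori of fixed dimension, and all graphs of bounded diameter. On other graphs they match whenever $\delta D=O(L/\sqrt K)$.

Third, $K$ local samples reduce the term $L\Delta/S$ by a factor $\sqrt K$. In case (i), no algorithm gains more.

**Corollary 3 (Linear Speedup).** *Treat $L,\Delta,\sigma>0$ as constants and let $S\ge8D$.*

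*(a) If $S\ge\omega m+\Gamma^2mK$, RIPPLE has error $O(1/\sqrt{mKS})$.*

*(b) If $S\ge\omega^{3/2}m^2\sqrt K+\Gamma^3m^2K^2$, RIPPLE has error $O((mKS)^{-2/3})$.*

*(c) For all sufficiently large $m$, any algorithm that guarantees error $O((mKS)^{-2/3})$ needs $S=\Omega\big(m^2\sqrt K+(\delta D_*)^3m^2K^2\big)$.*

The stronger smoothness assumption does not give NET-FLEET the same gains.

**Proposition 4.** *Let $K\ge2$, and run NET-FLEET with any step-size on the complete graph with uniform mixing weights. There is an instance with identically distributed data, satisfying Assumption 1, on which the error measure of [1] obeys*

$$\frac1{SK}\sum_{s=0}^{S-1}\sum_{k=0}^{K-1}\mathbb E\Big[\|\nabla f(\bar x_{s,k})\|^2+\frac{L^2}m\sum_i\|x^{(i)}_{s,k}-\bar x_{s,k}\|^2\Big]\ge c\min\Big\{L\Delta,\Big(\frac{\sigma L\Delta}{S}\Big)^{2/3}\Big\}.$$

*Here $x^{(i)}_{s,k}$ are its local iterates and $\bar x_{s,k}$ is their average. Thus the rate $O(1/\sqrt{mKS})$ in this measure requires $K=O(S^{1/3}/m)$.*

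### 4.1 Proof Sketch of Theorem 1

The first lemma reduces convergence to the average error of the gradient estimates.

**Lemma 1.** *Let $f$ be $L$-smooth with initial gap at most $\Delta$. Take $N$ steps of the form $x\leftarrow x-\eta y/\|y\|$, and choose $\hat x$ as in step 3 of Algorithm 1. Let $\mathcal E$ be the average of $\mathbb E\|y-\nabla f(x)\|^2$ over these steps. Then*

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{6\Delta^2}{(N\eta)^2}+\frac32L^2\eta^2+10\,\mathcal E.$$

The second lemma says that a Lipschitz path cannot bend sharply at all scales at once. Applied to the noise along the trajectory, it lets all layers share one variance budget.

**Lemma 2.** *Let $(\phi_t)_{t\in\mathbb Z}$ be a sequence in a Hilbert space with finitely many nonzero increments. Put*

$$A_\ell=2^{-\ell}\sum_{k\in\mathbb Z}\|\phi_{k2^\ell}-2\phi_{(k-1)2^\ell}+\phi_{(k-2)2^\ell}\|^2.$$

*Then $\sum_{\ell\ge0}A_\ell\le32\sum_t\|\phi_t-\phi_{t-1}\|^2$.*

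**Lemma 3.** *Under Assumption 1, for any $r>0$ and with $\beta$ as in Theorem 1, the estimates $y_{t,j}$ of Algorithm 1 satisfy*

$$\mathcal E\le C\Big[\Gamma^2r^2+\frac{\omega L^2r^2}{K}+\frac{\sigma Lr}{mK}+\frac{\sigma^2}{mKT}\Big].$$

Theorem 1 follows by combining Lemmas 1 and 3 and balancing $r$.

### 4.2 Proof Sketch of Theorem 2

The hard function is a chain whose links are opened by hidden sign vectors. Each sample is weakly correlated, at strength $\alpha$, with the next vector. A worker with fewer than about $\alpha^{-2}$ samples has an exponentially small chance of finding that vector. The chance is small enough for a union bound over all $m$ workers.

With $\alpha\asymp K^{-1/2}$, the network therefore advances at most one link per round. Smoothness allows a chain of about $\alpha L\Delta/\epsilon^2$ links with gradient norm at least $\epsilon$. This gives the term $L\Delta/(S\sqrt K)$.

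## 5 Evaluation on Standard Topologies

This section evaluates the bounds analytically; we report no experiments.

**1) Identically Distributed Data:** The table gives the order of the number of rounds needed for the rate $(mKS)^{-2/3}$. The first baseline is minibatch STORM over a tree, whose bound contains $DL\Delta/S$. The second is the method of [17, 18] over a tree, with $\Theta(S/D)$ synchronizations and $\Theta(DK)$ calls between them.

| Topology | Minibatch STORM | [17, 18] over a tree | RIPPLE and lower bound |
|---|---|---|---|
| Ring | $m^5K^2$ | $m^{7/2}\sqrt K$ | $m^2\sqrt K$ |
| 2-D torus | $m^{7/2}K^2$ | $m^{11/4}\sqrt K$ | $m^2\sqrt K$ |
| 3-D torus | $m^3K^2$ | $m^{5/2}\sqrt K$ | $m^2\sqrt K$ |
| Complete graph | $m^2K^2$ | $m^2\sqrt K$ | $m^2\sqrt K$ |

**2) Label Skew:** The experiments in [1] give each worker at most two labels, assigned at random. To model this, let $f_i=\sum_{j=1}^J\pi_{ij}\Phi_j$. Here $\Phi_j$ is the $L$-smooth risk of class $j$, and the probability vectors $\pi_i$ are i.i.d. Then $\delta$ can be of order $L$.

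Let $\bar\pi_V$ be the average of the $\pi_i$ over $V$, and let $\bar\pi$ be their overall average. We have $\delta(V)\le L\|\bar\pi_V-\bar\pi\|_1$ and $\mathbb E\|\bar\pi_V-\bar\pi\|_2^2\le1/|V|$. Hence

$$\mathbb E\,\Gamma\le L\sqrt J\Big(1+\sum_{\ell<\Lambda}2^\ell|V_\ell|^{-1/2}\Big).$$

The factor in parentheses is $O(\sqrt m)$ on a ring, $O(\log m)$ on a 2-D torus, and $O(1)$ on a 3-D torus. The corresponding diameters are of order $m$, $m^{1/2}$ and $m^{1/3}$. On both tori $\omega=O(1)$. So the network penalty can disappear even when individual workers are very different.

## 6 Conclusion

We determined the minimax rate of non-convex FL with local updates, smooth sample losses and identically distributed data. It is the same on every connected graph. For heterogeneous data, the topology enters our bound through the product of distance and curvature difference, and this product is unavoidable on rings and grids.

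Two gaps remain. We do not know whether the factor $\sqrt\omega$ is needed when the noise laws differ. Our heterogeneity terms also do not match on graphs with $D_*\ll D$. Finally, RIPPLE relies on a fixed tree and root, and we have not analyzed failures of either.

## References

[1] X. Zhang, M. Fang, Z. Liu, H. Yang, J. Liu, Z. Zhu. NET-FLEET: Achieving linear convergence speedup for fully decentralized federated learning with heterogeneous data. MobiHoc, 2022.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[4] Y. Liu, T. Lin, A. Koloskova, S. U. Stich. Decentralized gradient tracking with local steps. arXiv:2301.01313.

[5] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

[6] K. Yuan et al. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. NeurIPS, 2022.

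[7] A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218.

[8] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. arXiv:2206.03093.

[9] Y. Takezawa, A. Koloskova, S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154.

[10] S. A. Alghunaim, H. Cai, A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958.

[11] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[12] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[13] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

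[14] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[15] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[16] R. Xin, U. A. Khan, S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. ICML, 2021.

[17] T. Murata, T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. ICML, 2021.

[18] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

[19] T. Vogels et al. RelaySum for decentralized deep learning on heterogeneous data. NeurIPS, 2021.

[20] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[21] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

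[22] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

[23] J. R. Dorronsoro. A characterization of potential spaces. Proceedings of the AMS, 1985.

## Appendix A: Proof of Main Results

By Jensen's inequality, Assumption 1 implies that $f$ and every $f_i$ are $L$-smooth.

### A.1 Proof of Lemma 1

Write $e=y-\nabla f(x)$. By smoothness, one step changes $f$ by at most $-\eta\|y\|+\eta\|e\|+L\eta^2/2$. Summing over the steps gives, on every sample path,

$$\operatorname{avg}\|y\|\le\frac\Delta{N\eta}+\frac{L\eta}2+\operatorname{avg}\|e\|.$$

Let $a$ and $b$ be the two random indices. Since $\min\{\|y_a\|,\|y_b\|\}^2\le\|y_a\|\|y_b\|$,

$$\|\nabla f(\hat x)\|^2\le2\|y_a\|\|y_b\|+2\|e_a\|^2+2\|e_b\|^2.$$

Averaging over $a$ and $b$ bounds the right side by $2(\operatorname{avg}\|y\|)^2+4\operatorname{avg}\|e\|^2$. Insert the first display, bound the square of its three terms by three times the sum of their squares, and take expectations. ∎

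### A.2 Proof of Lemma 2

With $h=2^\ell$, define the slopes $s_{\ell,k}=(\phi_{kh}-\phi_{(k-1)h})/h$ and put $B_\ell=h\sum_k\|s_{\ell,k}\|^2$. Then

$$A_\ell=h\sum_k\|s_{\ell,k}-s_{\ell,k-1}\|^2\le4B_\ell.$$

Fix $\ell$ and let $w_k=(s_{\ell,2k}-s_{\ell,2k-1})/2$. Then $s_{\ell,2k}=s_{\ell+1,k}+w_k$ and $s_{\ell,2k-1}=s_{\ell+1,k}-w_k$. The parallelogram law gives $B_\ell-B_{\ell+1}=2h\sum_k\|w_k\|^2$.

The differences in $A_\ell$ are of two kinds:

$$\|s_{\ell,2k}-s_{\ell,2k-1}\|^2=4\|w_k\|^2,$$

$$\begin{aligned}\|s_{\ell,2k-1}-s_{\ell,2k-2}\|^2&=\|(s_{\ell+1,k}-s_{\ell+1,k-1})-(w_k+w_{k-1})\|^2\\&\le\tfrac32\|s_{\ell+1,k}-s_{\ell+1,k-1}\|^2+6\|w_k\|^2+6\|w_{k-1}\|^2.\end{aligned}$$

Therefore $A_\ell\le\frac34A_{\ell+1}+8(B_\ell-B_{\ell+1})$. Summing over $\ell<n$ yields

$$\tfrac14\sum_{\ell<n}A_\ell\le8B_0-8B_n+\tfrac34A_n\le8B_0.$$

This holds for every $n$, and $B_0=\sum_t\|\phi_t-\phi_{t-1}\|^2$. ∎

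### A.3 Proof of Lemma 3

**Step 1: Formula (4) is exact for true gradients.** Fix $t$ and write $g_s=\nabla f(x_s)$. Define the linear extrapolations

$$P_\ell=g_{k_\ell2^\ell}+(z_\ell-k_\ell)\big(g_{k_\ell2^\ell}-g_{(k_\ell-1)2^\ell}\big).$$

Since $z_0=k_0=t-5$, we have $P_0=g_{t-5}$.

Fix $\ell<\Lambda$. Abbreviate $G_k=g_{k2^\ell}$, $z=z_\ell$ and $k'=2k_{\ell+1}$, and put

$$E_{\ell,k}=G_k-2G_{k-1}+G_{k-2},\qquad Q_k=G_k+(z-k)(G_k-G_{k-1}).$$

Then $P_\ell=Q_{k_\ell}$ and $P_{\ell+1}=G_{k'}+\frac{z-k'}2(G_{k'}-G_{k'-2})$. Direct expansion gives

$$Q_k-Q_{k-1}=(z-k+1)E_{\ell,k},\qquad Q_{k'}-P_{\ell+1}=\tfrac{z-k'}2E_{\ell,k'}.$$

Telescoping over $k$ and then over $\ell$, we obtain

$$g_{t-5}=P_\Lambda+\sum_{\ell<\Lambda}\sum_{k=2k_{\ell+1}}^{k_\ell}a_{\ell,k}E_{\ell,k}.\tag{7}$$

We have $k_\ell-2k_{\ell+1}\in\{5,6\}$ and $0\le z_\ell-k_\ell<6$. So each inner sum has at most 7 terms, and $0\le a_{\ell,k}\le12$. A given pair $(\ell,k)$ occurs for at most $7\cdot2^\ell$ values of $t$.

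**Step 2: Decomposition and bias.** Substitute $\nabla F_i=\nabla f+(\nabla f_i-\nabla f)+n_i$ in (2) and in the increments $q$. By (7), the error $y_{t,j}-\nabla f(x_{t,j})$ is the sum of four parts: a bias, the root's noise, the layers' noise, and the anchor error.

The root's increments telescope from $x_{t-5}$ to $x_{t,j}$, a distance of at most $6r$. Their bias is at most $6r\,\delta(\{1\})$. The bias of $u_{\ell,k}$ is at most $2\cdot2^\ell r\,\delta(V_\ell)$. The total bias is thus at most $7\cdot12\cdot2\,\Gamma r=168\,\Gamma r$.

Order all calls chronologically. The points of a call are fixed before its sample is drawn. The noise terms of distinct calls are therefore martingale differences, and hence orthogonal in $L^2$. All coefficients multiplying them are deterministic.

**Step 3: The root's noise.** By Assumption 1, $x\mapsto n_i(x;\cdot)$ is an $L$-Lipschitz map into the Hilbert space $L^2(\mathcal D_i;\mathbb R^p)$. The root's noise is a sum of at most $6K$ orthogonal terms, each with second moment at most $(Lr/K)^2$. Its second moment is at most $6L^2r^2/K$.

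**Step 4: The layers' noise.** Set $x_t=x_T$ for $t>T$. Let $A_\ell^{(i)}$ be the quantity of Lemma 2 for the sequence $\phi_t=n_i(x_t;\cdot)$. On every sample path,

$$\sum_\ell A_\ell^{(i)}\le32\,TL^2r^2.\tag{8}$$

Let $N_{\ell,k}$ be the noise part of $u_{\ell,k}$, and let $h=2^\ell$. It is an average of $|V_\ell|Kh$ orthogonal terms. Given the past, a term from worker $i$ has second moment $\|\phi_{kh}-2\phi_{(k-1)h}+\phi_{(k-2)h}\|^2$. Summing over the jobs that are used gives

$$h\sum_k\mathbb E\|N_{\ell,k}\|^2\le\frac1K\cdot\frac{h}{|V_\ell|}\cdot\frac1{|V_\ell|}\sum_{i\in V_\ell}\mathbb EA_\ell^{(i)}.\tag{9}$$

The sum of (9) over $\ell<\Lambda$ is at most $32\,\omega TL^2r^2/K$. In general, this follows by bounding each $A_\ell^{(i)}$ separately by (8). Under common noise, $A_\ell^{(i)}$ does not depend on $i$, so we use $h\le|V_\ell|$ and apply (8) once to the whole sum.

By orthogonality and Step 1, the layers' noise has time-averaged second moment at most

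$$\frac{12^2\cdot7}{T}\sum_{\ell,k}2^\ell\,\mathbb E\|N_{\ell,k}\|^2\le\frac{C\omega L^2r^2}{K}.$$

**Step 5: The anchor error.** Let $h=2^\Lambda$ and $\varepsilon_k=v_k-g_{kh}$. All workers contribute equally to (3), so there is no bias, and

$$\varepsilon_k=(1-\beta)\varepsilon_{k-1}+\operatorname{avg}\big[\beta\,n_i(x_{kh};\zeta)+(1-\beta)\big(n_i(x_{kh};\zeta)-n_i(x_{(k-1)h};\zeta)\big)\big].$$

Each of the $mKh$ bracketed terms has $L^2$ norm at most $\beta\sigma+(1-\beta)Lrh=2\beta\sigma$. Thus

$$\mathbb E\|\varepsilon_k\|^2\le(1-\beta)\,\mathbb E\|\varepsilon_{k-1}\|^2+\frac{4\beta^2\sigma^2}{mKh}.$$

The warm-up gives $\mathbb E\|\varepsilon_k\|^2\le\sigma^2/(mKT)$ for $k\le0$. Since $\beta\sigma\le Lrh$, it follows for all $k$ that

$$\mathbb E\|\varepsilon_k\|^2\le\frac{\sigma^2}{mKT}+\frac{4\sigma Lr}{mK}.\tag{10}$$

The anchor error in (4) has norm at most $7\|\varepsilon_{k_\Lambda}\|+6\|\varepsilon_{k_\Lambda-1}\|$. Adding the bounds for the four parts proves the lemma. ∎

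### A.4 Proof of Theorem 1

Apply Lemma 1 with $N=KT$ and $\eta=r/K$, followed by Lemma 3. With $R=\Gamma+L\sqrt{\omega/K}$,

$$\mathbb E\|\nabla f(\hat x)\|^2\le C\Big[\frac{\Delta^2}{T^2r^2}+R^2r^2+\frac{\sigma Lr}{mK}+\frac{\sigma^2}{mKT}\Big].$$

The choice of $r$ makes the second term at most $R\Delta/T$ and the third at most $(\sigma L\Delta/(mKT))^{2/3}$. The first term equals the larger of these two bounds. Since $T\ge S/8$, we obtain (5). ∎

We also verify the single-worker rate used after Theorem 2. With identically distributed data, one worker can make $N\asymp KS$ calls and then broadcast its output. It spends half of the calls on $v_0$. It then takes normalized steps of length $r$ along the estimates (3), with $m=K=h=1$.

Lemma 1 and (10), with the best $r$, bound its error by $C[L\Delta/N+(\sigma L\Delta/N)^{2/3}+\sigma^2/N]$. In case (ii) we have $\sigma^2\le L\Delta\sqrt{KS}$, so the last term is at most a constant times the second.

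### A.5 Proof of Theorem 2

Let $N=mKS$ and $x^0=0$. We may assume that every worker makes exactly $K$ calls per round. It suffices to prove the bound for each term separately. Our instances are random, and a bound on average over them implies the same bound for one of them.

**The chain.** Write $x=(x_1,\dots,x_n)$ with blocks $x_k\in\mathbb R^b$, where $b=\lceil512\ln(8nN)\rceil$. For $w\in\mathbb R^b$, define

$$\langle w\rangle_k(x)=\frac1b\sum_{j=1}^bw_j\tanh(\sqrt b\,x_{k,j}).$$

Its absolute value, gradient norm and Hessian norm are all at most $\|w\|_\infty$.

Draw independent uniform keys $\theta_1,\dots,\theta_n\in\{\pm1\}^b$. Put $\chi_k=\langle\theta_k\rangle_k$ and $\chi_0=1$. Fix a smooth nondecreasing function $\Psi$ that equals 0 on $(-\infty,\frac14]$ and 1 on $[\frac12,\infty)$. Define the links $\varphi_k$ and the chain $H$ by

$$\varphi_k=\Psi(\chi_{k-1})(1+\chi_k),\qquad H(x)=\tfrac18\|x\|^2-\sum_{k=1}^n\varphi_k(x).$$

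Let $\xi=(\xi_1,\dots,\xi_n)\in\{\pm1\}^{nb}$ have independent entries of mean $\alpha\in(0,1]$. Writing $\circ$ for the entrywise product, set

$$Z_k=\sum_{j\ge k}(8\chi_j-1)_+^3,\qquad I_k=\Psi(\chi_{k-1})\big(1-\Psi(Z_k)\big),$$

$$H(x;\xi)=H(x)-\sum_{k=1}^nI_k(x)\,\big\langle\theta_k\circ(\xi_k/\alpha-\mathbf 1)\big\rangle_k(x).$$

Then $\mathbb E_\xi H(x;\xi)=H(x)$. Call $x$ *$k$-blind* if $\chi_j(x)<\frac18$ for all $j\ge k$. This is an open condition.

**Lemma 4.** *There is a universal constant $c_1$ such that the following hold.*

*(a) $H(0)-\inf H\le2n$, and $\|\nabla H(x)\|^2\ge1/252$ whenever $\chi_n(x)<\frac12$.*

*(b) For all weights $w_k\in[0,4]$, the function $\frac18\|x\|^2-\sum_kw_k\varphi_k$ is $c_1$-smooth. Each $H(\cdot\,;\xi)$ is $(c_1/\alpha)$-smooth, and $\|\nabla H(x;\xi)-\nabla H(x)\|\le c_1/\alpha$.*

*(c) On the $k$-blind set, $H(\cdot\,;\xi)$ agrees with a function $H^{(k)}(\cdot\,;\xi)$ on $\mathbb R^{nb}$ that is determined by $\theta_{<k}$, $\xi_{<k}$ and $\theta_k\circ\xi_k$.*

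*Proof.* (a) The gap bound follows from $0\le\varphi_k\le2$.

Let $k$ be the first index with $\chi_k<\frac12$, and put $a_j=\sqrt b\,\theta_{k,j}x_{k,j}$. We have $\Psi(\chi_{k-1})=1$, and $\varphi_{k+1}$, if present, is nondecreasing in $\chi_k$. Hence

$$\sqrt b\,\theta_{k,j}\frac{\partial H}{\partial x_{k,j}}\le\frac{a_j}4-\operatorname{sech}^2a_j.$$

The right side is at most $-\frac16$ whenever $a_j\le1$, because $\operatorname{sech}^21>\frac5{12}$.

Let $\pi$ be the fraction of indices with $a_j\le1$. Since $\tanh1>\frac34$, we have $\frac12>\chi_k\ge\frac34(1-\pi)-\pi$. So $\pi>\frac17$, and $\|\nabla H\|^2\ge\frac17\cdot\frac1{36}$.

(b) Each $\varphi_k$ has a universally bounded Hessian, and links of the same parity involve disjoint blocks. This proves the first claim.

The support of $I_k$ lies in the closed set $\{\chi_{k-1}\ge\frac14,\ Z_k\le\frac12\}$. On this set $\chi_j<\frac14$ for all $j\ge k$, so these sets are pairwise disjoint. Thus at most one noise term is nonzero near any point.

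The summands of $Z_k$ involve different blocks. On the same set, therefore,

$$\|\nabla Z_k\|^2\le576\sum_{j\ge k}(8\chi_j-1)_+^4\le576Z_k\le288,\qquad\|\nabla^2Z_k\|\le384+24.$$

So $I_k$ is $C^2$, with universally bounded value, gradient and Hessian. The remaining claims follow from the product rule and $\|\xi_k/\alpha-\mathbf 1\|_\infty\le2/\alpha$.

(c) On the $k$-blind set, $\varphi_j=I_j=0$ for $j>k$. In every $Z_j$, the summands with index at least $k$ vanish. The two terms with index $k$ combine into

$$-\Psi(\chi_{k-1})\big(1+\langle\theta_k\circ\xi_k\rangle_k/\alpha\big).$$

The resulting formula defines $H^{(k)}$ everywhere. ∎

**Lemma 5.** *Let $Y_1,\dots,Y_M$ equal $\theta_k\circ\xi_k$ for $M\ge0$ independent samples $\xi$, where $M\alpha^2\le1/256$. Let $x$ be a function of these vectors and of randomness independent of $(\theta_k,Y_1,\dots,Y_M)$. Then $\Pr[\chi_k(x)\ge\frac18]\le e^{-b/512}$.*

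*Proof.* Consider the reference law under which the $Y_l$ are independent, uniform and independent of $\theta_k$. Under it, Hoeffding's inequality bounds the probability by $e^{-b/128}$.

The true law has density $\prod_{l,j}(1+\alpha\theta_{k,j}Y_{l,j})$ with respect to the reference law. The second moment of this density is $(1+\alpha^2)^{bM}\le e^{b/256}$. The Cauchy–Schwarz inequality gives the claim. ∎

**Censoring.** Assign each call a deterministic *level* $k\le n$, and assign level $n$ to the output. In the *censored run*, a call of level $k$ is answered using $H^{(k)}$. The real and censored runs use the same keys, samples and random coins.

Suppose that, in the censored run, every point of level $k$ satisfies

$$\Pr[\chi_j(x)\ge\tfrac18]\le e^{-b/512}\quad\text{for all }j\ge k.\tag{11}$$

There are at most $3N+1$ points, and $(3N+1)ne^{-b/512}\le\frac12$. So with probability at least $\frac12$, every point is blind at its level. On this event, the two runs coincide by Lemma 4(c) and induction over the calls. Lemma 4(a) then gives $\mathbb E\|\nabla H(\hat x)\|^2\ge1/504$.

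**Scaling.** Give every worker the sample loss $\frac\Delta{2n}H(2n\gamma x/\Delta;\xi)$, where

$$\gamma^2=\min\Big\{\frac{\alpha L\Delta}{2c_1n},\ \frac{\alpha^2\sigma^2}{c_1^2}\Big\}.$$

By Lemma 4, Assumption 1 holds and the sample losses are $L$-smooth. If $\alpha=1$, the noise vanishes and we drop the second entry of the minimum. Whenever (11) holds in the unscaled coordinates, the error is at least $\gamma^2/504$.

**Two assignments of levels.** Fix an integer $M\ge1$ and set $\alpha=1/(16\sqrt M)$.

- *Local assignment*, for $M\le K$. The $j$-th call of any worker in round $s$ has level $(s-1)\lceil K/M\rceil+\lceil j/M\rceil$. Take $n=S\lceil K/M\rceil+1$ and $N'=KS$.
- *Global assignment*, for $M\le N$. Order all calls by round, then by worker, then by position. The $j$-th call has level $\lceil j/M\rceil$. Take $n=\lceil N/M\rceil+1$ and $N'=N$.

In both cases $n\le3N'/M$. A point of level $k$ depends only on answers of lower level and on at most $M-1$ answers of level $k$. For the local assignment, this holds because no messages are exchanged within a round.

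By Lemma 4(c), in the censored run such a point is independent of $\theta_j$ for $j>k$. It depends on $\theta_k$ only through at most $M-1$ vectors $\theta_k\circ\xi_k$. Lemma 5 gives (11), and so

$$\mathbb E\|\nabla f(\hat x)\|^2\ge c\min\Big\{\frac{L\Delta\sqrt M}{N'},\ \frac{\sigma^2}M\Big\}.\tag{12}$$

When $M=1$, no point depends on an answer of its own level. We may then take $\alpha=1$, which gives the bound $cL\Delta/N'$ for every $\sigma$.

The two entries in (12) are equal at $M_*=(\sigma^2N'/(L\Delta))^{2/3}$. Their common value is $(\sigma L\Delta/N')^{2/3}$.

*Case (ii).* Use the local assignment, for which $M_*<K$. If $M_*\ge1$, take $M=\lfloor M_*\rfloor$. The resulting bound also dominates $cL\Delta/(KS)$. If $M_*<1$, the term $L\Delta/(KS)$ is the larger one, and we take $M=\alpha=1$. This proves (ii).

*Case (i), second term.* Use the local assignment with $M=K$. The hypothesis on $\sigma$ makes the minimum in (12) equal to $L\Delta/(S\sqrt K)$.

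*Case (i), third term.* Use the global assignment, for which $M_*\ge1$. If $M_*\le N$, take $M=\lfloor M_*\rfloor$. Otherwise the third term equals $\sigma^2/M_*$ and is smaller than the fourth.

*Case (i), fourth term.* Take the one-dimensional loss $Lx^2/2-\zeta x$ with $\zeta\sim\mathcal N(\pm\mu,\sigma^2)$. The sign is uniform, and $\mu^2=\min\{L\Delta,\sigma^2/(4N)\}$. Assumption 1 holds.

The two laws of the $N$ samples have relative entropy $2N\mu^2/\sigma^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. With probability at least $\frac14$, the output therefore fails to have the sign of the mean, and then $|f'(\hat x)|\ge\mu$. The error is at least $\mu^2/4$.

*Case (i), first term.* Let $\delta>0$. Choose sets $O_0,O_1$ of at least $m/4$ workers each, at distance $D_*$. Write $O_k=O_{k\bmod2}$, and say that the workers of $O_k$ *own* link $k$. Use the noiseless losses

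$$H_i(x)=\tfrac18\|x\|^2-\sum_{k:\,i\in O_k}\frac m{|O_k|}\varphi_k(x),\qquad n=\lceil S/D_*\rceil+1\le3S/D_*.$$

Their average is $H$. Scale them as above, with $\gamma^2=\delta\Delta/(4c_1n)$. By Lemma 4(b), each scaled loss is $(\delta/2)$-smooth, so Assumption 1 holds and $\delta(\{i\})\le\delta$.

At level $k$, we now censor by deleting the links with index above $k$. This changes nothing on the $k$-blind set. To define the levels, consider the sets of worker–round pairs

$$\mathcal C_k=\big\{(i,s):\ s>(k-1)D_*+\min\{D_*,\operatorname{dist}(i,O_k)\}\big\}.$$

They satisfy $\mathcal C_{k+1}\subseteq\mathcal C_k$, and $\mathcal C_n$ contains no pair with $s\le S$. If $(i,s)\in\mathcal C_k$, then $(i',s+1)\in\mathcal C_k$ for $i'=i$ and for every neighbor $i'$ of $i$. Give the calls of $(i,s)$ the smallest level $k\ge1$ with $(i,s)\notin\mathcal C_k$.

An owner of link $k$ is never at level $k$. Indeed, $i\in O_k$ and $(i,s)\notin\mathcal C_k$ imply $s\le(k-1)D_*$. This is impossible for $k=1$. For $k\ge2$ it gives $(i,s)\notin\mathcal C_{k-1}$, because $\operatorname{dist}(i,O_{k-1})\ge D_*$.

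Consequently, no censored answer outside $\mathcal C_j$ involves $\theta_j$, and no message carries information out of $\mathcal C_j$. Every point of level $k$, including the output, is therefore independent of $\theta_j$ for each $j\ge k$. Lemma 5 with $M=0$ gives (11). The error is at least $\gamma^2/504\ge c\,\delta D_*\Delta/S$. ∎

### A.6 Proof of Corollary 3

The last two terms of (5) are $O((mKS)^{-2/3})$. The first two are $O(1/\sqrt{mKS})$ when $S\ge\Gamma^2mK$ and $S\ge\omega m$. They are $O((mKS)^{-2/3})$ when $S\ge\Gamma^3m^2K^2$ and $S\ge\omega^{3/2}m^2\sqrt K$. This proves (a) and (b).

For (c), case (ii) of Theorem 2 gives error $\Omega((KS)^{-2/3})$, which contradicts the assumed rate for large $m$. So case (i) applies. For large $m$, the assumed rate is also below $cL\Delta$. Hence (6) forces both $1/(S\sqrt K)$ and $\delta D_*/S$ to be $O((mKS)^{-2/3})$. Rearranging gives the claim. ∎

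### A.7 Proof of Proposition 4

Stack the workers' variables. With mixing matrix $W$, step-size $\eta$ and stochastic gradients $g_{s,k}$, NET-FLEET is

$$x_{s,k}=Wx_{s,0}-\eta\sum_{j=0}^{k-1}y_{s,j},\qquad y_{s,k}=Wy_{s,0}+g_{s,k}-g_{s,0}\qquad(1\le k\le K).$$

Here $y_{0,0}=g_{0,0}$, and the index $(s,K)$ is identified with $(s+1,0)$.

Take $W=\frac1m\mathbf 1\mathbf 1^\top$ and start at the origin of $\mathbb R^2$. Use the loss

$$F(x;\zeta)=\zeta x_1+\tfrac\mu2(x_2-a)^2,\qquad\zeta\sim\mathcal N(0,\sigma^2),\quad\mu=\min\Big\{L,\frac1{2\eta KS}\Big\},\quad\frac{\mu a^2}2=\Delta.$$

In the second coordinate, all workers perform the same gradient descent. Throughout the run, the squared gradient is at least $2\mu\Delta(1-\eta\mu)^{2KS}\ge\mu\Delta/2$.

In the first coordinate, let $\perp$ denote the deviation from the workers' mean, and set $\zeta^\perp_{-1,0}=0$. For $1\le k\le K-1$, the recursion gives

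$$x^\perp_{s,k}=\eta\Big[(k-2)\zeta^\perp_{s,0}+\zeta^\perp_{s-1,0}-\sum_{j=1}^{k-1}\zeta^\perp_{s,j}\Big].$$

The terms are independent and centered, and each entry of $\zeta^\perp_{s,0}$ has variance $(1-1/m)\sigma^2\ge\sigma^2/2$. The expected consensus error at $(s,k)$ is thus at least $\eta^2(k-2)^2\sigma^2/2$. For $K\ge2$, its average over $k$ is at least $c\,\eta^2K^2\sigma^2$.

The error measure is therefore at least

$$c\Big[\min\Big\{L\Delta,\frac\Delta{\eta KS}\Big\}+L^2\sigma^2(\eta K)^2\Big].$$

Minimizing over $\eta K$ proves the proposition. ∎
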